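\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bures}{\mathcal{B}}
\newcommand{\Post}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Sw}{\hat{\Sigma}_w}
\newcommand{\Sv}{\hat{\Sigma}_v}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}

\title{The Wasserstein Distributionally Robust Kalman Filter under Fast Sampling: Global Convergence, and Near-Minimax Accuracy for Triangular Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

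\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distributionally robust (DR) Kalman filter replaces its prior, at each step, with the least-favorable law in a ball of radius $\theta$. Its convergence has been analyzed only below a radius threshold, and the guarantees for its nonlinear variants are stagewise or local. We study the filter at a small sampling period $h$, with positive definite nominal covariances and with ambiguity in the prior only. We show that it behaves as a fading-memory Kalman filter whose forgetting rate is set by the trace of its own covariance. For every detectable linear system and every $\theta\le ch^{5/6}$, its Riccati recursion converges globally to a unique fixed point with a stabilizing gain. For small $h$ this covers every radius of order $h$, the largest order at which the steady-state covariance stays bounded. We then run the same filter as an extended Kalman filter (EKF) on Euler-discretized, globally Lipschitz systems in triangular observability form. For $\rho_0h\le\theta\le ch^{5/6}$ it is a globally exponentially convergent observer, which the ordinary EKF need not be. Against model errors of root-mean-square (RMS) size $\theta$ per step in the last block of the dynamics, its worst-case long-run RMS error is at most three times that of any causal estimator. The constants $c$ and $\rho_0$ depend on the system, but the factor three does not.
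\end{abstract}

\section{Introduction}\label{sec:intro}

A Kalman filter that trusts an inaccurate model gives too little weight to its measurements. The usual remedy in practice is to multiply the prior covariance by a factor slightly larger than one. This is called fading memory in control~\cite{sorenson,anderson73} and multiplicative inflation in data assimilation~\cite{anderson99}. The factor is commonly chosen by trial.

Distributionally robust (DR) filtering derives the correction from a minimax problem instead. At each step, the filter guards against all laws in an ambiguity set defined by relative entropy~\cite{levy} or by the Wasserstein distance~\cite{shafieezadeh,nguyen}. Jang, Hakobyan and Yang~\cite{jang} study a filter with one Wasserstein ball around the predicted state distribution and another around the measurement noise distribution. With the second radius set to zero, they give a threshold on the first radius for convergence of the DR Riccati recursion, following the contraction analysis of~\cite{zorzilevy,zorzi}. They leave two questions for future work: less conservative convergence conditions, and nonlinear systems.

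Behind both questions lies a more basic one. The filter solves a one-step game whose center is produced by the earlier steps, so it is unclear what robustness the whole recursion provides. Minimax results over a whole horizon are available for other estimators and controllers, designed for linear systems~\cite{kargin,gramlich,acciaio}. A later filter places the balls on the noises~\cite{jang2}, which gives a different recursion. That filter has been extended to nonlinear systems, with an error certificate that is recursive and local~\cite{residual}, or with a guarantee for a single update~\cite{wrap}. We are not aware of a global stability theorem or a long-run minimax comparison for a Wasserstein DR extended Kalman filter (EKF).

We answer these questions for the filter of~\cite{jang} when the sampling period $h$ is small. As in the convergence analysis of~\cite{jang}, the nominal covariances are positive definite and only the prior is ambiguous. We write its radius as $\theta=h\rho$.

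Our first result is that, when $h(1+\rho)^6$ is small, the semidefinite program (SDP) solved at each step amounts to multiplying the prior covariance $X$ by $(1+\theta/\sqrt{\Tr X})^2$. This inflation is nonexpansive in a Hilbert projective metric, whatever the radius. It follows that the DR Riccati recursion of a detectable linear system converges globally for \emph{every} $\rho$, once $h$ is small enough (Theorem~\ref{thm:conv}). The filter that uses the inflation formula in place of the SDP converges for every radius with no sampling condition (Theorem~\ref{thm:infl}).

Our main result concerns Euler-discretized, globally Lipschitz systems in triangular observability form. We run the same filter with the Jacobian in place of the state matrix and change nothing else. When $\rho$ is large and $h(1+\rho)^6$ is small, this DR-EKF is globally exponentially convergent (Theorem~\ref{thm:upper}). Suppose also that the last block of the dynamics has a model error of RMS size $\rho$, which may be biased, correlated in time and state dependent. Then the worst-case long-run RMS error of the DR-EKF is within a factor of three of the best achievable by any causal estimator (Theorem~\ref{thm:lower} and Corollary~\ref{cor:three}). The factor is the same for every order, number of outputs, noise covariance and nonlinearity. The radius that achieves it is simply the size of the model error.

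We use several established ideas. Contraction of Riccati maps is studied in~\cite{bougerol,leelim}, and the Hilbert metric in~\cite{lemmens,carli}. Forgetting rates that depend on the covariance appear in adaptive control~\cite{slotine}. The ordinary EKF converges locally but not globally~\cite{krener}, and a constant forgetting rate gives it a prescribed local rate~\cite{reif}. Global observers for triangular systems are known when a high gain is imposed by design~\cite{gauthier,deza}, and our scaling and error analysis follow that theory. Kalman-type trackers with a suitable bandwidth attain the minimax rate for estimating derivatives in white noise~\cite{chow}; see~\cite{seeber} for optimal differentiation in bounded noise. What is new here is that the Wasserstein recursion is an inflation scheme, that its feedback through the covariance is globally stable, and that it selects a high gain whose accuracy is optimal up to an absolute constant.

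Section~\ref{sec:prel} defines the filter, and Section~\ref{sec:infl} relates it to inflation. Section~\ref{sec:ss} treats its steady state, and Section~\ref{sec:ekf} treats nonlinear systems. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\spr$ for the spectral radius. The L\"owner order is $\preceq$. For a random vector, $\rms{x}\coloneqq(\Ex|x|^2)^{1/2}$. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they do not depend on the sampling period, the radius or the time.

\subsection{Problem Setup}

The nominal linear model is
\[
x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$, and zero-mean Gaussian noises with covariances $\Sw\succ0$ and $\Sv\succ0$. A prior covariance $P\succeq 0$ determines the gain and the posterior covariance
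\[
K(P)\coloneqq PC^\top(CPC^\top+\Sv)^{-1},\qquad \Post(P)\coloneqq(I-K(P)C)P .
\]
For $P\succ0$ we have $\Post(P)=(P^{-1}+C^\top\Sv^{-1}C)^{-1}$. Hence $\Post$ preserves order, and $\Post(aP)\preceq a\Post(P)$ for $a\ge1$. Completing the square gives, for all $A$ and $L$,
\begin{equation}\label{eqn:subopt}
A\Post(P)A^\top\preceq(A-LC)P(A-LC)^\top+L\Sv L^\top ,
\end{equation}
with equality for $L=AK(P)$.

\subsection{The DR Kalman Filter}

Let $\Bures(P,X)$ be the 2-Wasserstein distance between $\mathcal N(0,P)$ and $\mathcal N(0,X)$. Its balls are convex and compact, and~\cite{bhatia,nguyen}
\begin{equation}\label{eqn:ball}
\{P\succeq0:\Bures(P,X)\le\theta\}=\{ZZ^\top:Z\in\mathbb R^{n_x\times n_x},\ \|Z-X^{1/2}\|_F\le\theta\}.
\end{equation}
In particular, every $P$ in this ball satisfies
\begin{equation}\label{eqn:young}
\|P\|^{1/2}\le\|X\|^{1/2}+\theta,\qquad P\preceq(1+s)X+(1+s^{-1})\theta^2I\quad\text{for all }s>0 .
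\end{equation}

The filter of~\cite{jang}, with prior radius $\theta_x=\theta$ and measurement radius $\theta_v=0$, carries a pseudo-nominal prior covariance $X_t$. It selects a least-favorable prior covariance by the \emph{DR rule}
\begin{equation}\label{eqn:DR}
P_t\in\argmax\{\Tr\Post(P):\Bures(P,X_t)\le\theta\},
\end{equation}
which can be written as an SDP. Any measurable choice of maximizer is allowed. The filter then sets $K_t=K(P_t)$ and
\begin{align}
\bar x_t&=\bar x_t^-+K_t(y_t-C\bar x_t^-),\label{eqn:update}\\
X_{t+1}&=A_t\Post(P_t)A_t^\top+\Sw,\label{eqn:riccati}
\end{align}
and predicts $\bar x_{t+1}^-=A_t\bar x_t$. Throughout, the initial values $\bar x_0^-$ and $X_0\succ0$ are deterministic and arbitrary. Our results concern this recursion. We do not study the separate stationary SDP proposed in~\cite{jang}.

\section{Distributional Robustness and Covariance Inflation}\label{sec:infl}

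We start from the optimality condition for~\eqref{eqn:DR}. It is essentially known~\cite{shafieezadeh,nguyen}. The form below is useful because it gives $X$ as an explicit function of $P$.

\begin{lemma}\label{lem:foc}
Let $X\succ0$, and let $P$ be a maximizer in~\eqref{eqn:DR} for the center $X$. Then $P\succeq\lambda_{\min}(X)I$ and
\begin{equation}\label{eqn:foc}
X=(I-\tau D)P(I-\tau D),\qquad \tau=\frac{\theta}{\sqrt{\Tr[DPD]}},
\end{equation}
where $D=D(P)\coloneqq G^\top G$ and $G\coloneqq I-K(P)C=(I+PC^\top\Sv^{-1}C)^{-1}$.
\end{lemma}

When a single measurement carries little information, $D$ is close to $I$. Setting $D=I$ in~\eqref{eqn:foc} gives the \emph{inflation rule}
\begin{equation}\label{eqn:infl}
P_t=\iota(X_t),\qquad \iota(X)\coloneqq\Big(1+\frac{\theta}{\sqrt{\Tr X}}\Big)^2X .
\end{equation}
By~\eqref{eqn:ball}, $\iota(X)$ maximizes the trace over the ball. It is thus the least-favorable covariance for estimating the state just before the measurement arrives.

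The map $\iota$ does not preserve order when $n_x\ge2$ and $\theta>0$, since a larger variance in one direction reduces the inflation in the others. The monotonicity argument for the ordinary Riccati recursion is therefore unavailable. We use instead the metric
\begin{equation}\label{eqn:metric}
\delta(X,Y)\coloneqq\min\{\log(ab):a,b\ge1,\ X\preceq aY,\ Y\preceq bX\},\qquad X,Y\succ0 .
\end{equation}
This is the Hilbert projective distance between $\operatorname{diag}(X,1)$ and $\operatorname{diag}(Y,1)$. Adding a coordinate in this way is a standard device in nonlinear Perron--Frobenius theory~\cite{lemmens}. The metric is invariant under congruence. The inequalities $1-1/a\le\log a\le a-1$ give
\begin{equation}\label{eqn:equiv}
\frac{\|X-Y\|}{\max\{\|X\|,\|Y\|\}}\le\delta(X,Y)\le\frac{2\|X-Y\|}{\min\{\lambda_{\min}(X),\lambda_{\min}(Y)\}} .
\end{equation}

\begin{lemma}\label{lem:metric}
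\begin{enumerate}[(i)]
\item For every $\theta\ge0$ and all $X,Y\succ0$, we have $\delta(\iota(X),\iota(Y))\le\delta(X,Y)$.
\item Let $P,P'\succ0$, and suppose $X_+=A\Post(P)A^\top+\Sw$ and $X_+'=A\Post(P')A^\top+\Sw$ have norm at most $\bar p$. Then $\delta(X_+,X_+')\le(1-\lambda_{\min}(\Sw)/\bar p)\,\delta(P,P')$.
\end{enumerate}
\end{lemma}

Part (ii) adapts the classical estimate of~\cite{bougerol,leelim} to $\delta$. Part (i) is the key observation. It accounts for the dependence of the inflation factor on the covariance, and it has no condition on the radius.

\begin{theorem}[Inflation Rule]\label{thm:infl}
Let $A_t=A$, let $(A,C)$ be detectable, and let $\Sw,\Sv\succ0$. For every $\theta\ge0$, the recursion~\eqref{eqn:riccati} with the rule~\eqref{eqn:infl} has a unique fixed point $X_{ss}\succ0$. It converges to $X_{ss}$ geometrically from every $X_0\succ0$, and the limiting gain satisfies
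\begin{equation}\label{eqn:margin}
\spr\big(A(I-K_{ss}C)\big)<\Big(1+\frac{\theta}{\sqrt{\Tr X_{ss}}}\Big)^{-1}.
\end{equation}
\end{theorem}

The two lemmas and the theorem are proved in Appendix~\ref{app:infl}.

\section{Steady State of the Fast-Sampled DR Kalman Filter}\label{sec:ss}

\subsection{Sampled Model}

We now return to the DR rule. We allow a time-varying state matrix because the EKF will require it.

\begin{assumption}\label{ass:sampled}
For a sampling period $h>0$ and some $\rho\ge0$,
\[
A_t=I+hF_t,\qquad \Sw=hQ,\qquad \Sv=R/h,\qquad \theta=h\rho ,
\]
where $\|F_t\|\le\bar F$, $0\prec\underline qI\preceq Q\preceq\bar qI$ and $R\succ0$. Moreover, there are matrices $L_0$ and $H\succ0$ such that
\begin{equation}\label{eqn:detect}
(F_t-L_0C)H+H(F_t-L_0C)^\top\preceq-I\quad\text{for all }t .
\end{equation}
\end{assumption}

We call $(\bar F,\underline q,\bar q,C,R,L_0,H)$ the \emph{data}, and we set
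\[
S\coloneqq C^\top R^{-1}C,\qquad \mu\coloneqq h(1+\rho)^6 .
\]
For constant $F_t=F$, condition~\eqref{eqn:detect} is continuous-time detectability of $(F,C)$. Consider a detectable continuous-time system with positive definite noise intensities. Both its Euler discretization and its exact discretization satisfy Assumption~\ref{ass:sampled} for all small $h$, with data independent of $h$.

\subsection{Global Convergence}

\begin{theorem}[DR Rule]\label{thm:conv}
Suppose Assumption~\ref{ass:sampled} holds. There are $\mu_0,\gamma,c>0$, depending only on the data, such that the following hold whenever $\mu\le\mu_0$.
\begin{enumerate}[(i)]
\item Any two trajectories of~\eqref{eqn:riccati} under the DR rule satisfy
\[
\delta(X_{t+1},X_{t+1}')\le\Big(1-\frac{\gamma h}{(1+\rho)^2}\Big)\delta(X_t,X_t')\qquad\text{for }t\ge t_0 .
\]
\item If $(X_t,P_t)$ follows either rule and $(X_t',P_t')$ follows the inflation rule, then
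\[
\delta(X_t,X_t')+\delta(P_t,P_t')\le c\mu\qquad\text{for }t\ge t_1 .
\]
\item If $F_t=F$, the DR Riccati recursion has a unique fixed point $X_{ss}\succ0$. From every $X_0\succ0$, the matrices $X_t$, $P_t$ and $K_t$ converge geometrically to their steady-state values, and~\eqref{eqn:margin} holds.
\item For fixed $F$, $Q$, $R$ and $\rho$, we have $X_{ss}=\bar X+O(h)$ as $h\to0$. Here $\bar X$ is the unique positive definite solution of
\begin{equation}\label{eqn:are}
(F+\alpha I)\bar X+\bar X(F+\alpha I)^\top+Q-\bar XS\bar X=0,\qquad \alpha=\frac{\rho}{\sqrt{\Tr\bar X}} .
\end{equation}
\end{enumerate}
The times $t_0$ and $t_1$ depend only on $X_0$, $X_0'$, $h$, $\rho$ and the data.
\end{theorem}

The proof is given in Appendix~\ref{app:conv}. Equation~\eqref{eqn:are} is the Riccati equation of the fading-memory Kalman--Bucy filter~\cite{anderson73}. Thus the Wasserstein ball selects the forgetting rate $\alpha$ as the radius per unit time divided by the RMS error that the filter reports.

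The condition $\mu\le\mu_0$ reads $h^{1/6}+\theta h^{-5/6}\le\mu_0^{1/6}$. For small $h$ it allows every $\theta\le ch^{5/6}$. We do not claim that the exponent $5/6$ is sharp. The next remark shows, however, that this range contains all radii for which the filter has a bounded limit.

\begin{remark}\label{rem:scale}
Let $X$ be a fixed point under the DR rule, for any radius, and let $h\bar F<1$. Put $x=\Tr X$ and $z=\Tr\iota(X)=(\sqrt x+\theta)^2$. The maximizer $P$ satisfies $\Tr\Post(P)\ge\Tr\Post(\iota(X))\ge z/(1+h\|S\|z)$. Since $x\ge(1-h\bar F)^2\Tr\Post(P)$, we obtain
\[
(1+\theta/\sqrt x)^{-2}=x/z\ge(1-h\bar F)^2-h\|S\|x .
\]
Hence fixed points can stay bounded as $h\to0$ only if $\theta=O(h)$.
\end{remark}

\section{Distributionally Robust Extended Kalman Filter}\label{sec:ekf}

\subsection{Nonlinear Model and Worst-Case Risk}

Let the state consist of $m\ge1$ blocks, $x=(x^1,\dots,x^m)$ with $x^i\in\mathbb R^{n_y}$. Define $N$, $B$ and $C$ by
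\[
Nx=(x^2,\dots,x^m,0),\qquad Bd=(0,\dots,0,d),\qquad Cx=x^1 .
\]
We consider the system
\begin{equation}\label{eqn:nonlinear}
x_{t+1}=x_t+h\big(Nx_t+f_t(x_t)+Bd_t\big)+w_t,\qquad y_t=Cx_t+v_t ,
\end{equation}
where $d_t$ is an unknown model error.

\begin{assumption}\label{ass:triangular}
The maps $f_t$ are known, deterministic and continuously differentiable. They satisfy $\|\nabla f_t(x)\|\le\ell$ for all $t$ and $x$. The $i$-th block of $f_t(x)$ depends only on $x^1,\dots,x^i$.
\end{assumption}

This is the Euler discretization of the triangular observability form of~\cite{gauthier}. For $m=2$ it includes mechanical systems with measured positions and globally Lipschitz accelerations, where $d_t$ is an unmodeled acceleration.

Fix $Q,R\succ0$, and let $\mathcal F_t$ be the $\sigma$-algebra generated by $x_0$ and $(w_s,v_s,d_s)_{s<t}$. We call a joint law of $(x_0,w,v,d)$ \emph{admissible} if $\Ex|x_0|^2<\infty$ and, for all $t$,
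\[
\Ex[w_t\mid\mathcal F_t]=0,\quad \Ex[v_t\mid\mathcal F_t]=0,\quad
\Ex|w_t|^2\le h\Tr Q,\quad \Ex|v_t|^2\le\frac{\Tr R}{h},\quad \Ex|d_t|^2\le\rho^2 .
\]
The noises need not be Gaussian, and $d_t$ may depend on the entire past. The law of $w_t+hBd_t$ is within Wasserstein distance $\theta=h\rho$ of the law of $w_t$. The \emph{risk} of a causal estimator $\phi=(\phi_t)$ is
\[
\Risk(\phi)\coloneqq\sup_{\text{admissible laws}}\ \limsup_{t\to\infty}\ \rms{x_t-\phi_t(y_0,\dots,y_t)} .
\]

The \emph{DR-EKF} consists of~\eqref{eqn:DR}--\eqref{eqn:riccati} with $\Sw=hQ$, $\Sv=R/h$, $\theta=h\rho$, and
\begin{equation}\label{eqn:ekf}
\bar x_{t+1}^-=\bar x_t+h\big(N\bar x_t+f_t(\bar x_t)\big),\qquad A_t=I+h\big(N+\nabla f_t(\bar x_t)\big).
\end{equation}
For $\theta=0$ it is the ordinary EKF. Our results involve the quantities
\[
\beta\coloneqq\Big(\frac{4\rho^2}{\Tr R}\Big)^{\frac1{2m+1}},\qquad
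\sigma_m\coloneqq\Big(\frac2\pi\int_{-\infty}^\infty\frac{\omega^{2m-2}\,d\omega}{(1+\omega^2)^m}\Big)^{1/2},\qquad
\mathcal E\coloneqq(m+\sigma_m)\frac{\rho}{\beta}.
\]
Note that $\sigma_1=\sqrt2$, $\sigma_2=1$, and $\sigma_m$ decreases in $m$.

\subsection{Global Stability and Near-Minimax Accuracy}

We first identify the gain that the filter selects. Let $K_t^i$ be the $i$-th block of $K_t$.

\begin{proposition}\label{prop:gain}
Suppose Assumption~\ref{ass:triangular} holds, and let $\varepsilon>0$. There are $\rho_0,\mu_1>0$, depending only on $(\varepsilon,m,\ell,Q,R)$, with the following property. If $\rho\ge\rho_0$ and $\mu\le\mu_1$, then the DR-EKF satisfies
\[
\Big\|\frac{K_t^i}{h\beta^i}-\binom mi I\Big\|\le\varepsilon\qquad\text{for } i=1,\dots,m\text{ and }t\ge t_1 .
\]
The time $t_1$ does not depend on $\bar x_0^-$ or on the measurements.
\end{proposition}

The proof is given in Appendix~\ref{app:gain}. The limiting gains are those of the high-gain observer of~\cite{gauthier}, with all poles at $-\beta$. The filter is given neither this structure nor the bandwidth $\beta$. Both result from repeating the one-step minimax problem.

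\begin{theorem}[Global Stability and Upper Bound]\label{thm:upper}
Suppose Assumption~\ref{ass:triangular} holds. There are $\rho_0,\mu_1>0$, depending only on $(m,\ell,Q,R)$, such that the following hold for $\rho\ge\rho_0$, $\mu\le\mu_1$ and every initialization of the DR-EKF.
\begin{enumerate}[(i)]
\item If $w$, $v$ and $d$ vanish, then $|x_t-\bar x_t|\le c_0e^{-\beta ht/4}|x_0-\bar x_0^-|$ for all $t$. The constant $c_0$ may depend on $X_0$, $h$ and $\rho$, but not on $x_0$ or $\bar x_0^-$.
\item The risk of the DR-EKF is at most $1.02\,\mathcal E$.
\end{enumerate}
Both statements also hold with the inflation rule in place of the DR rule.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose Assumption~\ref{ass:triangular} holds. There are $\rho_0,\mu_1>0$, depending only on $(m,\ell,R)$, such that for $\rho\ge\rho_0$ and $\mu\le\mu_1$, every causal estimator $\phi$ satisfies $\Risk(\phi)\ge0.34\,\mathcal E$.
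\end{theorem}

These theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The lower bound holds for each individual nonlinearity $f$, and the estimator may be nonlinear and have unlimited memory. Together they give our main result.

\begin{cor}\label{cor:three}
Suppose Assumption~\ref{ass:triangular} holds. There are $\rho_0,c>0$, depending only on $(m,\ell,Q,R)$, such that whenever $\rho_0h\le\theta\le ch^{5/6}$,
\[
\Risk(\text{\rm DR-EKF})\le3\inf_\phi\Risk(\phi).
\]
\end{cor}

Indeed, we may take $\rho_0\ge1$, and then $\mu\le64h\rho^6\le64c^6$.

\begin{remark}
The condition $\rho\ge\rho_0$ says that the model error dominates the noise. If the noise intensities are $s^2Q$ and $s^2R$, dividing the state by $s$ preserves $\ell$ and replaces $\rho$ with $\rho/s$. The results therefore cover every fixed $\rho>0$ when the noise is small enough and the sampling is fast enough. On the other hand, the comparison in Corollary~\ref{cor:three} is for model errors in the last block. We do not claim it for errors in the other blocks.
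\end{remark}

\subsection{An Example in Which the EKF Fails}

A positive radius is needed in Theorem~\ref{thm:upper}(i), and enlarging the nominal noise covariances by scalar factors is no substitute. The following example is in the spirit of~\cite{krener}.

Take $m=2$, $n_y=1$ and $f_t(x)=(0,g(x^2))$. Here $g$ is smooth with bounded derivative, $g(0)=0$, and $g=1$ on $[1,\infty)$. Let the true state and the measurements be identically zero. Run the EKF with any $h>0$, any $R>0$ and $Q=qI$ for any $q>0$.

Let $X\succ0$ be the steady-state prior covariance of the ordinary Kalman filter for $A=I+hN$. Write $M=\Post(X)$, $K(X)=(k_1,k_2)^\top$ and $s=X_{11}+R/h$. The Riccati equation reads
\[
sk_1^2=hq+2hM_{12}+h^2M_{22},\qquad sk_1k_2=hM_{22},\qquad sk_2^2=hq .
\]
Since $k_1>0$, we get $k_2>0$. Then $M_{12}=k_2R/h>0$, and so $k_1>k_2$.

Start the EKF at $X_0=X$ and $\bar x_0^-=(h/k_2,\ k_1/k_2+h)$. The measurement update subtracts $(hk_1/k_2,\ h)$, which leaves the second coordinate at $k_1/k_2>1$. There $g=1$ and $g'=0$, so the prediction adds the same vector back and the covariance stays at $X$. The error of the EKF thus exceeds one forever. Under the conditions of Theorem~\ref{thm:upper}, the error of the DR-EKF tends to zero exponentially from this and every other initialization.

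\section{Conclusions and Future Work}

Under fast sampling, a Wasserstein ball around the prior acts as multiplicative covariance inflation. This explains why the DR Riccati recursion converges for every fixed radius per unit time, and it gives a closed-form replacement for the SDP. For Lipschitz triangular systems, a large radius per unit time also makes the EKF globally convergent, with a risk within a factor of three of minimax against model errors in the last block. We have not determined the best factor or the best exponent in the condition $\theta\le ch^{5/6}$. Ambiguity in the measurement noise and nonlinear systems outside triangular form are also left open.

\appendix

\section{Proofs of Lemmas~\ref{lem:foc} and~\ref{lem:metric} and Theorem~\ref{thm:infl}}\label{app:infl}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
The case $\theta=0$ is trivial, so let $\theta>0$. The derivative of $\Post$ at $P$ is $V\mapsto GVG^\top$. Hence the gradient of $\Tr\Post$ at $P$ is $D\succ0$. Since the ball is convex, $P$ also maximizes $P'\mapsto\Tr[DP']$ over it.

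Write $P=ZZ^\top$ as in~\eqref{eqn:ball}. Then $Z$ is a global maximizer of the quadratic function $\Tr[Z^\top DZ]$ over a Euclidean ball. By the optimality conditions for such problems~\cite{more}, there is a multiplier $\nu\ge0$ with
\[
DZ=\nu(Z-X^{1/2}),\qquad \nu I\succeq D,\qquad \nu\big(\|Z-X^{1/2}\|_F-\theta\big)=0 .
\]
Thus $\nu>0$. With $\tau=1/\nu$ we get $(I-\tau D)Z=X^{1/2}$ and $\theta=\tau\|DZ\|_F$, which give~\eqref{eqn:foc}. Since $X\succ0$, the matrix $T=(I-\tau D)^{-1}$ exists, and $T\succeq I$. Hence $P=TXT\succeq\lambda_{\min}(X)T^2\succeq\lambda_{\min}(X)I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
(i) By symmetry, assume $\Tr X\ge\Tr Y$. Let $a,b$ attain the minimum in~\eqref{eqn:metric}. The function $g(s)=(1+\theta/\sqrt s)^2$ is nonincreasing, and $sg(s)$ is nondecreasing. Therefore $k\coloneqq g(\Tr Y)/g(\Tr X)$ satisfies $1\le k\le\Tr X/\Tr Y\le a$. We have
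\[
\iota(X)\preceq(a/k)\,\iota(Y),\qquad \iota(Y)\preceq bk\,\iota(X).
\]
Both factors are at least one, and their product is $ab$.

(ii) Put $\kappa=1-\lambda_{\min}(\Sw)/\bar p$ and $U=X_+-\Sw$, so that $U\preceq\kappa X_+$. If $P\preceq aP'$ with $a\ge1$, then $\Post(P)\preceq a\Post(P')$. Hence
\[
X_+'\succeq U/a+\Sw=X_+-(1-1/a)U\succeq(1-\kappa+\kappa/a)X_+\succeq a^{-\kappa}X_+ ,
\]
where the last step is the weighted arithmetic--geometric mean inequality. Exchanging $P$ and $P'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl}]
Choose $L$ and $s>0$ with $(1+s)\spr(A-LC)^2<1$. By~\eqref{eqn:subopt} and~\eqref{eqn:young}, $X_{t+1}$ is bounded above by $(1+s)(A-LC)X_t(A-LC)^\top$ plus a constant matrix. Every trajectory is therefore bounded.

By Lemma~\ref{lem:metric}, any two trajectories approach each other geometrically in $\delta$, and by~\eqref{eqn:equiv} also in norm. Applying this to $(X_t)$ and $(X_{t+1})$ shows that $X_t$ is a Cauchy sequence. Its limit $X_{ss}\succeq\Sw$ is a fixed point by continuity, and every trajectory converges to it.

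Finally, put $A_K=A(I-K_{ss}C)$. The equality case of~\eqref{eqn:subopt} gives $A_K\iota(X_{ss})A_K^\top\preceq X_{ss}-\Sw\prec X_{ss}$. This Lyapunov inequality implies~\eqref{eqn:margin}.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

In this appendix, constants depend only on the data. We decrease $\mu_0$ finitely many times, using $h\le\mu$ and $\theta\le\mu$.

\begin{lemma}\label{lem:bounds}
There are constants $0<\underline p\le c_1$ with the following property. Put $\bar p=c_1(1+\rho)^2$ and $\mathcal K=\{X:\underline pI\preceq X\preceq\bar pI\}$. Under either rule, $\|X_t\|\le c\|X_0\|+\bar p$ for all $t$, and $X_t\in\mathcal K$ for all $t\ge t_0$. Here $t_0$ depends only on $X_0$, $h$ and the data.
\end{lemma}

\begin{proof}
Let $\Phi_t=I+h(F_t-L_0C)$ and $b=1/(4\|H\|)$. For small $h$, condition~\eqref{eqn:detect} gives $\Phi_tH\Phi_t^\top\preceq(1-2bh)H$. Apply~\eqref{eqn:subopt} with $L=hL_0$ and~\eqref{eqn:young} with $s=bh$. This yields
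\[
X_{t+1}\preceq(1+bh)\Phi_tX_t\Phi_t^\top+ch(1+\rho^2)H .
\]
Let $u_t$ be the least number with $X_t\preceq u_tH$. Then $u_{t+1}\le(1-bh)u_t+ch(1+\rho^2)$, which proves the upper bounds.

For the lower bound, let $s_t=\lambda_{\min}(X_t)$. Both rules give $P_t\succeq s_tI$. Therefore $s_{t+1}\ge g(s_t)$, where
\[
g(s)\coloneqq\frac{(1-h\bar F)^2s}{1+h\|S\|s}+h\underline q\ \ge\ s+h\big(\underline q-2\bar Fs-\|S\|s^2\big).
\]
Choose $\underline p>0$ with $2\bar F\underline p+\|S\|\underline p^2\le\underline q/2$. Since $g$ is increasing, $s_{t+1}\ge\min\{s_t+h\underline q/2,\ \underline p\}$.
\end{proof}

The next lemma compares the two rules, both in value and in Lipschitz constant.

\begin{lemma}\label{lem:compare}
Let $X,X'\in\mathcal K$, and let $P,P'$ be corresponding maximizers in~\eqref{eqn:DR}. Then
\[
\delta(P,\iota(X))\le ch^2(1+\rho)^4,\qquad \delta(P,P')\le\big(1+ch^2(1+\rho)^4\big)\,\delta(X,X').
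\]
\end{lemma}

\begin{proof}
We may assume $\theta\le\underline p^{1/2}/2$. By Lemma~\ref{lem:foc} and~\eqref{eqn:young}, $P$ and $P'$ lie in the convex set $\mathcal K'=\{P:\underline pI\preceq P\preceq4\bar pI\}$. Define
\[
\Gamma(P,D)\coloneqq P-\theta\,\frac{DP+PD}{\sqrt{\Tr[DPD]}}+\theta^2\frac{DPD}{\Tr[DPD]},\qquad
E(P)\coloneqq\Gamma(P,D(P))-\Gamma(P,I).
\]
Equation~\eqref{eqn:foc} says that $X=\Gamma(P,D(P))$. The matrix
\[
Y\coloneqq X-E(P)=\Gamma(P,I)=\big(1-\theta/\sqrt{\Tr P}\big)^2P
\]
satisfies $Y\succeq\underline pI/4$ and $\iota(Y)=P$. Define $Y'$ from $P'$ in the same way.

We next estimate $E$ on $\mathcal K'$. We have $G=(I+hPS)^{-1}$ and $h\bar p\le c\mu$. Hence $\|D(P)-I\|\le ch\|P\|\le1/2$, and the derivative of $P\mapsto D(P)$ has norm at most $ch$.

Let $\Xi(P,D)$ be either of the two fractions in $\Gamma$. It is homogeneous in $P$, of degree $k=1/2$ or $k=0$. It is also smooth near the compact set $\{P\succeq0,\ \|P\|=1,\ \|D-I\|\le1/2\}$. Consequently $\|\partial_D\Xi\|\le c\|P\|^k$ and $\|\partial_D\partial_P\Xi\|\le c\|P\|^{k-1}$. It follows that $\Xi(P,D(P))-\Xi(P,I)$ has norm at most $ch\|P\|^{k+1}$, and that its derivative in $P$ has norm at most $ch\|P\|^k$. Using $\theta\le\bar p^{1/2}$ and~\eqref{eqn:equiv}, we obtain on $\mathcal K'$
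\begin{equation}\label{eqn:E}
\|E(P)\|\le\epsilon,\qquad \|E(P)-E(P')\|\le\epsilon\,\delta(P,P'),\qquad \epsilon\coloneqq c\,\theta h\bar p^{3/2}\le ch^2(1+\rho)^4 .
\end{equation}

By Lemma~\ref{lem:metric}(i) and~\eqref{eqn:equiv}, $\delta(P,\iota(X))\le\delta(Y,X)\le8\epsilon/\underline p$. This is the first claim.

For the second, write $\delta_X=\delta(X,X')$ and $\delta_P=\delta(P,P')$. Let $a,b$ attain the minimum in~\eqref{eqn:metric} for $(X,X')$. Since $1-1/a\le\delta_X$,
\[
Y'-Y/a=(X'-X/a)+\big(E(P)-E(P')\big)-(1-1/a)E(P)\succeq-\epsilon(\delta_P+\delta_X)I .
\]
With $\epsilon'=4\epsilon/\underline p$, this gives $Y\preceq a\big(1+\epsilon'(\delta_P+\delta_X)\big)Y'$. The same argument applies with $Y$ and $Y'$ exchanged and $b$ in place of $a$. By Lemma~\ref{lem:metric}(i),
\[
\delta_P\le\delta(Y,Y')\le\delta_X+2\epsilon'(\delta_P+\delta_X).
\]
Since $\epsilon'\le c\mu$ is small, solving for $\delta_P$ proves the second claim.
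\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $\gamma=\underline q/(2c_1)$ and $r=h(1+\rho)^{-2}$, so that $h^2(1+\rho)^4=\mu r$. After a time $t_0$ given by Lemma~\ref{lem:bounds}, both trajectories lie in $\mathcal K$. Lemma~\ref{lem:metric}(ii) then gives
\begin{equation}\label{eqn:step}
\delta(X_{t+1},X_{t+1}')\le(1-2\gamma r)\,\delta(P_t,P_t').
\end{equation}

(i) By Lemma~\ref{lem:compare}, the contraction factor is at most $(1-2\gamma r)(1+c\mu r)$. This is at most $1-\gamma r$ when $c\mu_0\le\gamma$.

(ii) Lemmas~\ref{lem:metric}(i) and~\ref{lem:compare} give $\delta(P_t,P_t')\le\delta(X_t,X_t')+c\mu r$. Iterating~\eqref{eqn:step}, we find
\[
\delta(X_t,X_t')\le2(1-2\gamma r)^{t-t_0}\log(\bar p/\underline p)+c\mu/(2\gamma),
\]
and the claim follows.

(iii) By Lemma~\ref{lem:compare}, the DR rule is single valued and Lipschitz on the compact set $\mathcal K$. By (i), existence, uniqueness and geometric convergence follow as in the proof of Theorem~\ref{thm:infl}. The same is true for the inflation rule. At the fixed point of the DR rule, with $A_K=A(I-K_{ss}C)$,
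\[
A_KP_{ss}A_K^\top\preceq X_{ss}-hQ\preceq(1-2\gamma r)X_{ss},\qquad \iota(X_{ss})\preceq e^{c\mu r}P_{ss}.
\]
For $c\mu_0\le\gamma$ this gives $A_K\iota(X_{ss})A_K^\top\prec X_{ss}$, and hence~\eqref{eqn:margin}.

(iv) In this part, constants may also depend on $\rho$ and $\bar X$. Let $\Psi_h$ be one step of the recursion under the inflation rule, and let $X_h'\in\mathcal K$ be its fixed point. Let $\mathcal V(\bar X)$ denote the left side of~\eqref{eqn:are}, with $\alpha$ substituted. Uniformly on compact sets of positive definite matrices,
\[
\Psi_h(X)=X+h\mathcal V(X)+O(h^2).
\]
Thus every limit point of $X_h'$ as $h\to0$ solves~\eqref{eqn:are}, so a solution exists. If $\bar X\succ0$ is any solution, then $\delta(\bar X,\Psi_h(\bar X))=O(h^2)$, and Lemma~\ref{lem:metric} gives
\[
\delta(\bar X,X_h')\le O(h^2)+(1-ch)\,\delta(\bar X,X_h').
\]
Hence $\delta(\bar X,X_h')=O(h)$, which also shows that $\bar X$ is unique. Finally, $\delta(X_{ss},X_h')=O(h)$ by (ii).
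\end{proof}

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

From now on, constants depend only on $(m,\ell,Q,R)$. Define
\[
\eta\coloneqq h\beta,\qquad \Lambda\coloneqq\sqrt\beta\,\operatorname{diag}(I,\beta I,\dots,\beta^{m-1}I),\qquad
L\coloneqq\Big[\tbinom m1I,\ \dots,\ \tbinom mmI\Big]^\top .
\]
For $\rho\ge1$ we have $\eta\le c\mu$. Thus $1/\beta$ and $\eta$ are as small as we wish when $\rho_0$ is large and $\mu_1$ is small. We will use the identities
\begin{equation}\label{eqn:scaling}
\Lambda^{-1}N\Lambda=\beta N,\qquad C\Lambda=\sqrt\beta\,C,\qquad \Lambda B=\beta^{m-1/2}B,\qquad \tfrac12\beta^{m-1/2}\sqrt{\Tr R}=\rho/\beta .
\end{equation}
Let $J$ be block lower triangular with $\|J\|\le\ell$, and let $\beta\ge1$. Conjugation by $\Lambda$ multiplies the $k$-th block subdiagonal of $J$ by $\beta^{-k}$. Summing over the $m$ diagonals gives
\begin{equation}\label{eqn:triang}
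\|\Lambda^{-1}J\Lambda\|\le m\ell .
\end{equation}
All eigenvalues of $N-LC$ equal $-1$. The proof below applies to both rules.

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
\emph{Step 1: Assumption~\ref{ass:sampled} holds.} Fix a run of the filter, and put $J_t=\nabla f_t(\bar x_t)$ and $F_t=N+J_t$. Let $H_1\succ0$ solve $(N-LC)H_1+H_1(N-LC)^\top=-2I$. Put
\[
\beta_0=1+m\ell\|H_1\|,\quad \Lambda_0=\operatorname{diag}(I,\beta_0I,\dots,\beta_0^{m-1}I),\quad L_0=\beta_0\Lambda_0L,\quad H=\Lambda_0H_1\Lambda_0 .
\]
Then $\Lambda_0^{-1}(F_t-L_0C)\Lambda_0=\beta_0(N-LC)+\Lambda_0^{-1}J_t\Lambda_0$. By~\eqref{eqn:triang}, the left side of~\eqref{eqn:detect} is at most $-2\Lambda_0^2\preceq-I$. So Theorem~\ref{thm:conv} applies, with data that do not depend on the run, on $h$ or on $\rho$.

\emph{Step 2: A comparison trajectory.} Let $X_t'=\Lambda\Pi_t\Lambda$ follow the inflation rule with the same matrices $F_t$. By~\eqref{eqn:scaling},
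\[
\Pi_{t+1}=\tilde A_t\big(g_t^{-2}\Pi_t^{-1}+\eta S\big)^{-1}\tilde A_t^\top+\frac\eta\beta\Lambda^{-1}Q\Lambda^{-1},
\]
where, with $\Pi_t^{ii}$ denoting the diagonal blocks of $\Pi_t$,
\[
\tilde A_t=I+\eta N+\frac\eta\beta\Lambda^{-1}J_t\Lambda,\qquad
g_t=1+\frac\eta2\Big(\frac{\Tr R}{\sum_{i}\beta^{2(i-m)}\Tr\Pi_t^{ii}}\Big)^{1/2}.
\]
Put $\pi(Z)\coloneqq\Tr[B^\top ZB]/\Tr R$. Uniformly for $\Pi_t$ in a compact set of positive definite matrices,
\begin{equation}\label{eqn:euler}
\begin{split}
\Pi_{t+1}&=\Pi_t+\eta\,\mathcal G(\Pi_t)+\eta\,O(\eta+1/\beta),\\
\mathcal G(\Pi)&\coloneqq N\Pi+\Pi N^\top-\Pi S\Pi+\pi(\Pi)^{-1/2}\,\Pi .
\end{split}
\end{equation}

\emph{Step 3: An equilibrium of $\mathcal G$.} Since $N$ is nilpotent and $(N,C)$ is observable, we may define
\[
\Pi_*\coloneqq\Big(\int_0^\infty e^{-s}e^{-N^\top s}Se^{-Ns}\,ds\Big)^{-1}\succ0 .
\]
The Lyapunov equation for the integral gives
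\begin{equation}\label{eqn:pistar}
N\Pi_*+\Pi_*N^\top+\Pi_*=\Pi_*S\Pi_* .
\end{equation}
Thus $N-\Pi_*S=-\Pi_*(N^\top+I)\Pi_*^{-1}$ has only the eigenvalue $-1$. Every block of $\Pi_*$ is a multiple of $R$, so the blocks of $\Pi_*C^\top R^{-1}$ have the form $l_iI$. The eigenvalues of $N-\Pi_*S$ are then the roots of $s^m+\sum_il_is^{m-i}$. Hence $\Pi_*C^\top R^{-1}=L$. Since $B^\top N=0$ and $B^\top L=I$, the last diagonal block of~\eqref{eqn:pistar} reads $B^\top\Pi_*B=R$. Therefore $\pi(\Pi_*)=1$ and $\mathcal G(\Pi_*)=0$.

\emph{Step 4: Stability of the equilibrium.} Put $F_*=N-LC+I/2$, whose eigenvalues all equal $-1/2$. The derivative of $\mathcal G$ at $\Pi_*$ is
\[
\mathcal LZ=F_*Z+ZF_*^\top-\tfrac12\pi(Z)\Pi_* .
\]
By~\eqref{eqn:pistar}, $F_*\Pi_*+\Pi_*F_*^\top=-\Pi_*S\Pi_*\preceq0$. So the function $k(u)\coloneqq\pi(e^{F_*u}\Pi_*e^{F_*^\top u})$ decreases from $1$ to $0$ on $[0,\infty)$.

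Suppose $\mathcal LZ=sZ$ for a complex $Z\ne0$ and $\operatorname{Re}s\ge0$. Solving this Lyapunov equation gives
\[
Z=-\tfrac12\pi(Z)\int_0^\infty e^{-su}e^{F_*u}\Pi_*e^{F_*^\top u}\,du .
\]
Thus $\pi(Z)\ne0$, and applying $\pi$ yields $1+\frac12\int_0^\infty e^{-su}k(u)\,du=0$. This rules out $s=0$. Multiplying by $s$ and integrating by parts gives
\[
s+\tfrac12\int_0^\infty(1-e^{-su})\,|k'(u)|\,du=0 .
\]
For $s\ne0$, the real part of $1-e^{-su}$ is positive for almost every $u$. The left side then has positive real part, which is a contradiction. Hence $\mathcal L$ is Hurwitz.

\emph{Step 5: Conclusion.} Choose an inner product on symmetric matrices, with norm $|\cdot|_*$, such that $\langle Z,\mathcal LZ\rangle_*\le-2b|Z|_*^2$ for some $b>0$. For all small $r$ and $\eta$,
\[
|\Pi+\eta\mathcal G(\Pi)-\Pi_*|_*\le(1-b\eta)|\Pi-\Pi_*|_*\qquad\text{whenever }|\Pi-\Pi_*|_*\le r .
\]
By~\eqref{eqn:euler}, this ball is invariant once $c(\eta+1/\beta)\le br$. Starting from $\Pi_0=\Pi_*$, we get $|\Pi_t-\Pi_*|_*\le r$ for all $t$.

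By Theorem~\ref{thm:conv}(ii), $\delta(P_t,g_t^2X_t')\le c\mu$ for $t\ge t_1$, where $t_1$ does not depend on the run. Since $\delta$ is invariant under congruence, $\tilde P_t\coloneqq\Lambda^{-1}P_t\Lambda^{-1}$ satisfies $\|\tilde P_t-\Pi_*\|\le c(r+\eta+\mu)$. Finally,
\begin{equation}\label{eqn:gain}
K_t=h\sqrt\beta\,\Lambda L_t,\qquad L_t\coloneqq\tilde P_tC^\top(R+\eta C\tilde P_tC^\top)^{-1}.
\end{equation}
Choosing first $r$, and then $\rho_0$ and $\mu_1$, we obtain $\|L_t-L\|\le\varepsilon$ for $t\ge t_1$. The $i$-th block of $L_t$ is $K_t^i/(h\beta^i)$, so the proposition follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\varepsilon\in(0,1/2)$ be a small number, to be fixed below. Choose $\rho_0$ and $\mu_1$ so that $1/\beta\le\varepsilon$, $\sqrt\eta\le\varepsilon$, and $\|L_t-L\|\le\varepsilon$ in~\eqref{eqn:gain} for $t\ge t_1$. By Lemma~\ref{lem:bounds}, the gains are bounded by a deterministic constant at all times. So the error is square integrable at every time. When $w$, $v$ and $d$ vanish, it grows by at most a fixed factor up to time $t_1$. It remains to consider $t\ge t_1$.

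\emph{Step 1: Scaled error equation.} Put
\[
z_t=\Lambda^{-1}(x_t-\bar x_t^-),\quad z_t^+=\Lambda^{-1}(x_t-\bar x_t),\quad \tilde v_t=\sqrt h\,v_t,\quad \tilde d_t=\beta^{-m-1/2}d_t .
\]
Then $\rms{\tilde v_t}\le\sqrt{\Tr R}$ and $\rms{\tilde d_t}\le\frac12\sqrt{\Tr R}$. Integrating $\nabla f_t$ along a segment gives $f_t(x_t)-f_t(\bar x_t)=\bar J_t(x_t-\bar x_t)$, where $\bar J_t$ is block lower triangular and $\|\bar J_t\|\le\ell$. From~\eqref{eqn:update}, \eqref{eqn:nonlinear}, \eqref{eqn:ekf} and~\eqref{eqn:gain},
\begin{align*}
z_t^+&=z_t-\eta L_tCz_t-\sqrt\eta\,L_t\tilde v_t,\\
z_{t+1}&=\big(I+\eta N+h\Lambda^{-1}\bar J_t\Lambda\big)z_t^++\eta B\tilde d_t+\Lambda^{-1}w_t .
\end{align*}
With $\Phi\coloneqq I+\eta(N-LC)$, these combine into
\begin{equation}\label{eqn:z}
z_{t+1}=\Phi z_t+\eta B\tilde d_t-\sqrt\eta\,L\tilde v_t+\eta\,r_t+\sqrt\eta\,\xi_t ,
\end{equation}
where
\begin{align*}
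r_t&=-(L_t-L)Cz_t+N(z_t^+-z_t)+\beta^{-1}\Lambda^{-1}\bar J_t\Lambda z_t^+,\\
\xi_t&=-(L_t-L)\tilde v_t+\eta^{-1/2}\Lambda^{-1}w_t .
\end{align*}
The matrix $L_t$ is a function of $y_0,\dots,y_{t-1}$, so it is $\mathcal F_t$-measurable. Hence $(\xi_t)$, like $(\tilde v_t)$, is a martingale difference sequence. By~\eqref{eqn:triang} and $\|\Lambda^{-1}\|=\beta^{-1/2}$,
\begin{equation}\label{eqn:small}
\rms{\xi_t}\le c\varepsilon,\qquad \rms{z_t^+-z_t}+\rms{r_t}\le c\varepsilon\,(1+\rms{z_t}).
\end{equation}

\emph{Step 2: Stability.} The matrix $N-LC+I$ is nilpotent, so the binomial formula gives $\|\Phi^k\|\le ce^{-\eta k/2}$. Let $a_k=\rms{z_{t_1+k}}$. We apply variation of constants to~\eqref{eqn:z}. Using orthogonality for the two martingale sums, and the triangle inequality for the other terms, we get
\[
a_k\le c_2e^{-\eta k/2}a_0+c_2+c_2\varepsilon\eta\sum_{j<k}e^{-\eta(k-j)/2}a_j
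\]
for a constant $c_2$. If $8c_2\varepsilon\le1$, induction on $k$ yields
\begin{equation}\label{eqn:iss}
a_k\le2c_2\big(e^{-\eta k/4}a_0+1\big).
\end{equation}
When $w$, $v$ and $d$ vanish, the additive constants in~\eqref{eqn:small} and~\eqref{eqn:iss} are absent. This proves (i).

\emph{Step 3: The last block.} By~\eqref{eqn:small} and~\eqref{eqn:iss}, $\limsup_t\rms{r_t}\le c\varepsilon$. Using variation of constants again,
\begin{equation}\label{eqn:last}
\limsup_t\rms{B^\top z_t}\le\sqrt{\Tr R}\,\bigg[\frac\eta2\sum_{k\ge0}\|B^\top\Phi^kB\|+\Big(\eta\sum_{k\ge0}\|B^\top\Phi^kL\|^2\Big)^{1/2}\bigg]+c\varepsilon .
\end{equation}
As $\eta\to0$, dominated convergence turns the two sums into the corresponding integrals of $e^{(N-LC)u}$. A direct computation gives
\[
B^\top(sI-N+LC)^{-1}B=\frac{1-(s+1)^{-m}}{s}\,I,\qquad B^\top(sI-N+LC)^{-1}L=\frac{s^{m-1}}{(s+1)^m}\,I .
\]
The first impulse response is the tail probability of a sum of $m$ independent unit exponential variables. It is nonnegative and has integral $m$. By Parseval's identity, the square of the second has integral $\sigma_m^2/4$. The bracket in~\eqref{eqn:last} therefore tends to $(m+\sigma_m)/2$.

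Finally, $|x_t-\bar x_t|\le\beta^{m-1/2}\big(|B^\top z_t^+|+\beta^{-1}|z_t^+|\big)$. By~\eqref{eqn:scaling} and~\eqref{eqn:small}--\eqref{eqn:last},
\[
\limsup_t\rms{x_t-\bar x_t}\le\big(m+\sigma_m+o(1)\big)\rho/\beta\qquad\text{as }\varepsilon\to0,
\]
uniformly over admissible laws and initializations. Fixing $\varepsilon$ small enough proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take a Gaussian model error and compare the resulting problem with a linear one. Put
\[
a\coloneqq\frac2{m+1},\qquad q\coloneqq\frac a2 ,
\]
and consider the scalar chain
\begin{equation}\label{eqn:chain}
\dot\zeta_i=\zeta_{i+1}\ \ (i<m),\qquad \dot\zeta_m=u,\qquad \dot u=-au+\sqrt q\,\dot W,\qquad y=\zeta_1+\dot V,
\end{equation}
where $\dot W$ and $\dot V$ are independent unit white noises. This system is controllable and observable. Its Kalman--Bucy error covariance therefore converges, and the steady-state filter is stable. Let $J_\infty$ be the steady-state error variance of $\zeta_m$. The next lemma bounds it by the Wiener--Hopf method, uniformly in $m$.

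\begin{lemma}\label{lem:wiener}
For every $m\ge1$, we have $2\sqrt{J_\infty}\ge0.346\,(m+\sigma_m)$.
\end{lemma}

\begin{proof}
Write $\|U\|_2^2=\frac1{2\pi}\int_{-\infty}^\infty|U(i\omega)|^2d\omega$ and $\chi(s)=s^m(s+a)$. For the steady-state filter, let $T$ be the transfer function from $y$ to the estimate of $\zeta_m$. Let $E$ be the transfer function from $\sqrt q\,\dot W$ to the error. Both are stable and strictly proper, and
\[
T=s^{m-1}-\chi E,\qquad J_\infty=q\|E\|_2^2+\|T\|_2^2 .
\]
Let $\Delta$ be the Hurwitz polynomial with $\Delta(s)\Delta(-s)=\chi(s)\chi(-s)+q$ and $\Delta(0)=\sqrt q$. Put $\psi=\sqrt q/\Delta$ and
\[
U(s)\coloneqq\Delta(s)E(s)-\frac{s^{m-1}\chi(-s)}{\Delta(-s)}=\Delta(s)E(s)-\frac{\Delta(s)}{s(s+a)}+\frac{\sqrt q\,\psi(-s)}{s(s+a)} .
\]
On the imaginary axis, completing the square gives
\[
q|E|^2+|T|^2=|U|^2+q|s|^{2m-2}/|\Delta|^2 .
\]
Hence $J_\infty\ge\|U\|_2^2$.

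The function $U$ is rational and square integrable on the axis. It is thus the orthogonal sum of a stable part and an antistable part $U_-$, both strictly proper. In the second expression for $U$, only the last term has poles in the open right half-plane. Removing the poles of that term at $0$ and $-a$ gives
\[
U_-(s)=\sqrt q\,\Big[\frac{\psi(-s)}{s(s+a)}-\frac1{as}+\frac{\psi(a)}{a(s+a)}\Big].
\]
The Cauchy--Schwarz inequality for the Laplace transform gives $\|U_-\|_2^2\ge4a|U_-(-2a)|^2$. Therefore
\begin{equation}\label{eqn:J}
J_\infty\ge\frac{\big(1-2\psi(a)+\psi(2a)\big)^2}{2a^2}.
\end{equation}

Since $\Delta$ has no zeros in the closed right half-plane, Poisson's formula gives, for $s>0$,
\begin{equation}\label{eqn:poisson}
-\log\psi(s)=\frac s\pi\int_0^\infty\frac{\log\big(1+|\chi(i\omega)|^2/q\big)}{s^2+\omega^2}\,d\omega .
\end{equation}
The integral decreases in $s$, so $\psi(2a)\ge\psi(a)^2$. Then~\eqref{eqn:J} yields
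\[
2\sqrt{J_\infty}\ge\frac{m+1}{\sqrt2}\,\big(1-\psi(a)\big)^2 .
\]

Let $m\ge2$, so that $a\le2/3$ and $\sigma_m\le1$. We have $|\chi(i\omega)|^2/q\ge\omega^{2m+2}$ and $(a^2+\omega^2)^{-1}\ge\omega^{-2}-a^2\omega^{-4}$. Restricting~\eqref{eqn:poisson} to $\omega\ge1$ gives
\[
-\log\psi(a)\ge\frac{a(2m+2)}\pi\int_1^\infty\Big(\frac1{\omega^2}-\frac{a^2}{\omega^4}\Big)\log\omega\,d\omega
=\frac4\pi\Big(1-\frac{a^2}9\Big)\ge\frac4\pi\cdot\frac{77}{81}>1.21 .
\]
Thus $\psi(a)<0.3$, and $2\sqrt{J_\infty}\ge0.49(m+1)/\sqrt2\ge0.346(m+\sigma_m)$.

For $m=1$ we have $a=1$ and $\Delta(s)=s^2+(1+\sqrt2)^{1/2}s+2^{-1/2}$. Hence $\psi(1)<0.22$, and $2\sqrt{J_\infty}>0.86>0.346(1+\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the scaling of Appendix~\ref{app:gain}, with $\beta\ge1$ and $\eta\le1/2$.

\emph{Step 1: An admissible law.} Let $x_0=0$. Let $w_t\sim\mathcal N(0,hQ)$ and $v_t\sim\mathcal N(0,R/h)$ be independent white sequences. Independently of them, let $\tilde d_t$ be the stationary Gaussian first-order autoregression with mean zero, coefficient $1-a\eta$ and covariance $R/4$. Its innovations have covariance $\eta(q+O(\eta))R$. Put $d_t=\beta^{m+1/2}\tilde d_t$. Then $\Ex|d_t|^2=\rho^2$, so this law is admissible.

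\emph{Step 2: A finite window.} Fix $T>0$, put $k=\lceil T/\eta\rceil$, and consider any $t\ge k$. Let $s_0=t-k$. We reveal to the estimator the side information $\mathcal H$, which consists of all the $w_s$, the $d_s$ with $s\le s_0$, and the $v_s$ with $s<s_0$. It determines $x_{s_0}$ and all measurements before time $s_0$. For $s_0\le s\le t$, put
\[
u_s=\tilde d_s-(1-a\eta)^{s-s_0}\tilde d_{s_0},\qquad \tilde v_s=\sqrt h\,v_s .
\]
Then $u$, $\tilde v$ and $\mathcal H$ are independent.

Let $x_s^\circ$ be the solution of~\eqref{eqn:nonlinear} that starts from $x_{s_0}$ and has $u$ replaced by zero. It is determined by $\mathcal H$. The deviation $\zeta_s=\Lambda^{-1}(x_s-x_s^\circ)$ and the centered measurement $\tilde y_s=\sqrt h\,(y_s-Cx_s^\circ)$ satisfy
\begin{equation}\label{eqn:window}
\zeta_{s+1}=(I+\eta N+\eta E_s)\zeta_s+\eta Bu_s,\qquad \tilde y_s=\sqrt\eta\,C\zeta_s+\tilde v_s,\qquad \zeta_{s_0}=0 .
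\end{equation}
Here $E_s$ is a random matrix with $\|E_s\|\le m\ell/\beta$, by~\eqref{eqn:triang}. For any estimator $\phi$,
\begin{equation}\label{eqn:reduce}
|x_t-\phi_t|\ge\beta^{m-1/2}\,\big|B^\top\zeta_t-\tilde\phi(\mathcal H,\tilde y)\big|,\qquad \tilde\phi\coloneqq B^\top\Lambda^{-1}(\phi_t-x_t^\circ).
\end{equation}

\emph{Step 3: Removing the nonlinearity.} Let $(\zeta',\tilde y')$ solve~\eqref{eqn:window} with $E_s=0$. The discrete Gronwall inequality gives $\max_s\rms{\zeta_s-\zeta_s'}\le c_T/\beta$, where $c_T$ denotes constants that depend only on $(T,m,\ell,R)$.

Given $(\mathcal H,u)$, both $\tilde y$ and $\tilde y'$ are Gaussian with the same covariance. The relative entropy between their conditional laws is $\frac\eta2\sum_s|R^{-1/2}C(\zeta_s-\zeta_s')|^2$, whose expectation is at most $c_T/\beta^2$. By Pinsker's inequality, the laws of $(\mathcal H,u,\tilde y)$ and $(\mathcal H,u,\tilde y')$ are within $c_T/\beta$ in total variation.

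Fix $M>0$ and write $[x]=\min\{|x|,M\}$. Since $\zeta'$ is a function of $u$,
\begin{equation}\label{eqn:tv}
\begin{split}
\rms{B^\top\zeta_t-\tilde\phi(\mathcal H,\tilde y)}&\ge\big(\Ex\,[B^\top\zeta_t'-\tilde\phi(\mathcal H,\tilde y)]^2\big)^{1/2}-c_T/\beta,\\
\Ex\,[B^\top\zeta_t'-\tilde\phi(\mathcal H,\tilde y)]^2&\ge\Ex\,[B^\top\zeta_t'-\tilde\phi(\mathcal H,\tilde y')]^2-M^2c_T/\beta .
\end{split}
\end{equation}

\emph{Step 4: The linear problem.} The process $(\zeta',u,\tilde y')$ is Gaussian and independent of $\mathcal H$. After each block is multiplied by $R^{-1/2}$, it splits into $n_y$ independent copies of a discretization of~\eqref{eqn:chain} with step $\eta$. The conditional law of $B^\top\zeta_t'$ given $(\mathcal H,\tilde y')$ is therefore Gaussian with covariance $J_{T,\eta}R$, for a scalar $J_{T,\eta}$ that does not depend on $t$.

By Anderson's inequality~\cite{anderson55}, translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence
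\begin{equation}\label{eqn:anderson}
\Ex\,[B^\top\zeta_t'-\tilde\phi(\mathcal H,\tilde y')]^2\ge\Ex\,\big[J_{T,\eta}^{1/2}\,Z\big]^2,\qquad Z\sim\mathcal N(0,R).
\end{equation}
The Kalman covariance recursion of the discretized chain is a consistent one-step scheme for the Riccati differential equation of~\eqref{eqn:chain}, started at zero. Thus $\lim_{T\to\infty}\lim_{\eta\to0}J_{T,\eta}=J_\infty$.

Let $\varepsilon>0$. Choose $T$ and $M$ large, and then $1/\beta$ and $\eta$ small. By~\eqref{eqn:reduce}--\eqref{eqn:anderson} and~\eqref{eqn:scaling}, for every estimator and every $t\ge k$,
\[
\rms{x_t-\phi_t}\ge(1-\varepsilon)\,\beta^{m-1/2}\sqrt{J_\infty\Tr R}=(1-\varepsilon)\,2\sqrt{J_\infty}\,\frac\rho\beta .
\]
With $\varepsilon=0.01$, Lemma~\ref{lem:wiener} shows that the right side is at least $0.34\,\mathcal E$.
\end{proof}

\end{document}
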